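# On the Consistency of Ternary Output Codes for Multiclass Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An output code reduces a multiclass problem to binary problems through a matrix with entries in $\{-1,0,+1\}$, where a zero removes a class from a binary problem. For matrices without zeros, Ramaswamy et al. (2014) showed that a column space condition gives consistency with strictly proper composite binary surrogates. In this paper, we ask which matrices *with* zeros are consistent. Two conditions are necessary for the 0-1 loss on $n$ classes: there must be at least $n-1$ columns, and every two classes must receive opposite signs in some column. We show that for random codes of every density, these are asymptotically the only obstructions. In particular, if each entry is nonzero with probability $\theta=\theta_n$, then consistency for all multiclass losses has a sharp threshold at $\max\{n,\,4\theta^{-2}\ln n\}$ columns. For arbitrary codes, in contrast, deciding this property is complete for the universal theory of the reals. We also give a semidefinite sufficient condition, with a regret bound, which extends the column space condition to codes with zeros and yields consistent sparse codes of exactly minimum length.

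**Keywords:** Multiclass learning, ternary output codes, consistency, sparse random codes, sharp thresholds, proper composite losses.

## 1. Introduction

Output codes let one solve a multiclass problem with a binary learning algorithm (Dietterich and Bakiri, 1995; Allwein et al., 2000). Each column of a matrix $\mathbf M\in\{-1,0,+1\}^{n\times d}$ marks some classes as positive and some as negative, and discards the examples of the remaining classes. The predictions on the $d$ resulting problems are then decoded into a multiclass prediction. Zeros are useful because they make the binary training sets smaller. They appear in the all-pairs method, in tree based methods, and in the sparse random codes of Allwein et al. (2000).

Zeros also change what the binary algorithm learns. Suppose a column opposes the sets of classes $A$ and $B$, and let $\mathbf p$ be the conditional distribution of the label. Minimizing a strictly proper composite loss then estimates
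$$\frac{p(A)}{p(A)+p(B)}.$$
Without zeros the denominator is 1, and consistency can be studied by linear algebra. With zeros, each column has its own unknown denominator, which may vanish. This leads to the question studied here: which ternary code matrices are consistent, and how many columns does a random one need?

### 1.1. Related Work

The closest work is that of Ramaswamy et al. (2014), whose framework we use. They proved that a $\pm1$ matrix is consistent for a loss whenever its columns, together with the all-ones vector, span the columns of the loss matrix. They extended this to probabilistic codes, which also discard no examples. The only matrix with zeros that they analyzed is the all-pairs matrix.

James and Hastie (1998) and Kumoi (2026) characterized consistency under two fixed decoders, the sum and product rules, again for codes without zeros. For tree codes, class probabilities can be recovered by the chain rule (Beygelzimer et al., 2009). We consider general patterns of zeros, and let the decoder depend on the code.

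Algorithms that couple binary probability estimates into a multiclass estimate were given for the all-pairs code by Wu et al. (2004), and for general codes by Zadrozny (2001) and Huang et al. (2006). The uniqueness guarantees of Huang et al. concern codes in which every column compares two single classes, or every column involves all classes. Our results give conditions under which a general code determines the class probabilities.

Several of our techniques have earlier sources. Our decoder is a square-root variant of the quadratic coupling of Wu et al. (2004). The identity behind Corollary 3 comes from Tverberg's (1982) proof of the Graham–Pollak theorem, and the design in Example 1 is due to Rosa (1967). The last step of our main proof balances a net against a small-ball probability, as in the study of rectangular random matrices (Rudelson and Vershynin, 2009). In our setting the matrix itself depends on the unknown distribution, and the earlier steps are needed to control this dependence.

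### 1.2. Our Contributions

Our main results are the following:

- We determine the consistency threshold of random ternary codes at every density, including its leading constant. Once there are $(1+\epsilon)n$ columns, with high probability the code is consistent exactly when it separates all pairs of classes (Theorem 5 and Corollary 6). We know of no earlier bound for these codes.
- We give a semidefinite condition that covers the column space condition, the all-pairs code and tree codes at once (Theorem 2). It yields 0-1 regret bounds independent of $n$ for equidistant ternary codes, and optimal codes whose binary problems involve few classes.
- We show that there is no polynomial-time test for consistency of ternary codes unless $\mathrm P=\exists\mathbb R$ (Theorem 4). A ternary code can even be calibrated at every rational distribution and still be inconsistent.

**Organization.** Section 2 gives definitions and basic facts. Section 3 treats fixed code matrices, and Section 4 treats random ones. Section 5 lists open questions. Proofs omitted from the text are in the appendices.

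## 2. Preliminaries and Background

**Setup.** The labels are $[n]$, with $n\ge2$, and the predictions are $[k]$. A loss $\ell$ is given by vectors $\boldsymbol\ell_1,\dots,\boldsymbol\ell_k\in\mathbb R_+^n$. For $\mathbf p$ in the probability simplex $\Delta_n$, let $\mathrm{opt}_\ell(\mathbf p)=\operatorname{argmin}_t\mathbf p^\top\boldsymbol\ell_t$. For the 0-1 loss $\ell^{0\text{-}1}$, this is the set of most probable classes. For $\mathbf v\in\mathbb R^n$ and $S\subseteq[n]$, write $v(S)=\sum_{y\in S}v_y$.

**Ternary Codes and Their Surrogates.** Let $A_j=\{y:M_{yj}=1\}$ and $B_j=\{y:M_{yj}=-1\}$. Column $j$ *separates* $y$ and $z$ if $M_{yj}M_{zj}=-1$. The code is *separating* if every pair of classes is separated by some column.

We fix a strictly proper composite binary surrogate $(\phi_1,\phi_{-1})$ on a closed interval $\mathcal V\subseteq[-\infty,\infty]$. Precisely, the partial losses $\phi_{\pm1}:\mathcal V\to[0,\infty]$ are continuous, and there is an increasing homeomorphism $\lambda:[0,1]\to\mathcal V$ such that $\lambda(\eta)$ is the unique minimizer of $\eta\phi_1+(1-\eta)\phi_{-1}$, with $0\cdot\infty=0$. The logistic, exponential and least-squares losses all qualify. The code-based surrogate $\psi$ has conditional risk
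$$L_\psi(\mathbf p,\mathbf u)=\sum_{j=1}^d\big(p(A_j)\phi_1(u_j)+p(B_j)\phi_{-1}(u_j)\big),\qquad\mathbf u\in\mathcal V^d.$$

**Calibration.** A map $\mathrm{decode}:\mathcal V^d\to[k]$ is *$\ell$-calibrated at $\mathbf p$* if
$$\inf_{\mathbf u:\,\mathrm{decode}(\mathbf u)\notin\mathrm{opt}_\ell(\mathbf p)}L_\psi(\mathbf p,\mathbf u)>\inf_{\mathbf u}L_\psi(\mathbf p,\mathbf u).$$
We call $\mathbf M$ *$\ell$-consistent* if some decoder is $\ell$-calibrated at every $\mathbf p$. For a distribution $D$ on examples, write $\mathrm{reg}^\ell_D$ and $\mathrm{reg}^\psi_D$ for risk in excess of the Bayes risk. Calibration at every $\mathbf p$ is equivalent to the statement that $\mathrm{reg}^\psi_D[\mathbf f_i]\to0$ implies $\mathrm{reg}^\ell_D[\mathrm{decode}\circ\mathbf f_i]\to0$ for every $D$ (Tewari and Bartlett, 2007; Ramaswamy and Agarwal, 2012).

**Confusable Distributions and Decoding.** For $\boldsymbol\eta\in[0,1]^d$, let
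$$F(\boldsymbol\eta)=\{\mathbf p\in\Delta_n:(1-\eta_j)p(A_j)=\eta_jp(B_j)\ \ \forall j\}.$$
We call $\mathbf p$ and $\mathbf q$ *confusable* if they lie in a common $F(\boldsymbol\eta)$, or equivalently if
$$p(A_j)q(B_j)=p(B_j)q(A_j)\qquad\forall j.\tag{1}$$

Given weights $\mathbf w\in[0,1]^d$, define the convex function
$$G_{\boldsymbol\eta}(\mathbf q)=\sum_jw_j\Big(\sqrt{(1-\eta_j)q(A_j)}-\sqrt{\eta_jq(B_j)}\Big)^2.$$
The *coupling decoder* sets $\eta_j=\lambda^{-1}(u_j)$, finds the least-norm minimizer $\widehat{\mathbf q}$ of $G_{\boldsymbol\eta}$ over $\Delta_n$, and returns the first element of $\mathrm{opt}_\ell(\widehat{\mathbf q})$. All weights are 1 unless specified otherwise.

**Lemma 1** *For every ternary code matrix $\mathbf M$:*

*(a) If $\mathbf p$ is confusable only with itself, then for every $\ell$ the coupling decoder is $\ell$-calibrated at $\mathbf p$.*

*(b) If $\mathbf p,\mathbf q$ are confusable and $\mathrm{opt}_\ell(\mathbf p)\cap\mathrm{opt}_\ell(\mathbf q)=\emptyset$, then $\mathbf M$ is not $\ell$-consistent.*

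*(c) $\mathbf M$ is consistent for every loss iff no two distinct distributions are confusable.*

*(d) If $\mathbf M$ is $\ell^{0\text{-}1}$-consistent, then it is separating and $d\ge n-1$.*

The proof is in Appendix A. For convex surrogates, the bound $d\ge n-1$ is due to Ramaswamy and Agarwal (2012).

## 3. Consistency of Fixed Ternary Code Matrices

We first give a tractable sufficient condition, and then show that the exact question is intractable.

### 3.1. Code Matrices with a Quadratic Certificate

**Theorem 2** *Let $\mathbf w\in[0,1]^d$ and $Q(\mathbf v)=-\sum_jw_j\,v(A_j)\,v(B_j)$. Suppose that for some $\Lambda>0$,*
$$\big((\boldsymbol\ell_t-\boldsymbol\ell_{t'})^\top\mathbf v\big)^2\le\Lambda\,Q(\mathbf v)\qquad\text{for all }t,t'\text{ and all }\mathbf v\text{ with }v([n])=0.\tag{2}$$
*Then the coupling decoder with weights $\mathbf w$ is $\ell$-calibrated at every $\mathbf p$. With the logistic loss, for all $D$ and $\mathbf f$,*
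$$\mathrm{reg}^\ell_D[\mathrm{decode}\circ\mathbf f]\le2\sqrt{\Lambda\,\mathrm{reg}^\psi_D[\mathbf f]}.$$

The proof is in Appendix B. Condition (2) is a system of linear matrix inequalities in $\Lambda\mathbf w$.

For a code without zeros and unit weights, $Q(\mathbf v)=\sum_jv(A_j)^2$ whenever $v([n])=0$. The column space condition of Ramaswamy et al. (2014) then implies (2) by Cauchy–Schwarz. For codes with zeros, we obtain the following.

**Corollary 3** *Suppose every pair of classes is separated by exactly $\tau\ge1$ columns. Then $\mathbf M$ is consistent for every loss. With the logistic loss, the 0-1 regret of the coupling decoder is at most $4\sqrt{\mathrm{reg}^\psi_D[\mathbf f]/\tau}$.*

**Proof** With unit weights and $v([n])=0$, we have $Q(\mathbf v)=-\tau\sum_{y<z}v_yv_z=\frac\tau2\|\mathbf v\|_2^2$. So (2) holds for every loss, and one can take $\Lambda=4/\tau$ for the 0-1 loss. ■

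One-vs-all has $\tau=2$, while all-pairs and tree codes have $\tau=1$. More generally, every partition of the edges of the complete graph into complete bipartite graphs is a consistent code.

**Example 1 (Shortest Codes with Small Binary Problems)** A column involving at most $2s$ classes separates at most $s^2$ pairs. By Lemma 1(d), an $\ell^{0\text{-}1}$-consistent code made of such columns has $d\ge\binom n2/s^2$.

This bound is attained whenever $n=2s^2g+1$ for an integer $g\geq 1$. Identify the classes with $\mathbb Z_n$. For $i\in\mathbb Z_n$ and $0\le c<g$, take the column
$$A=i+\{0,1,\dots,s-1\},\qquad B=i+cs^2+\{s,2s,\dots,s^2\}.$$
As $c$ varies, the differences between $B$ and $A$ run through $1,\dots,(n-1)/2$ once each. Hence $\tau=1$, and Corollary 3 applies. The case $s=1$ is all-pairs, up to signs. The case $g=1$ has $n$ binary problems, as one-vs-all does, but each involves only $\sqrt{2(n-1)}$ classes.

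### 3.2. Arbitrary Code Matrices

Recall that $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial equations and inequalities. The class $\forall\mathbb R$ of their complements contains coNP.

**Theorem 4** *Deciding whether a given ternary code matrix is consistent for every loss is $\forall\mathbb R$-complete. Deciding whether it is $\ell^{0\text{-}1}$-consistent is $\forall\mathbb R$-hard.*

The proof, in Appendix C, turns a system of equations into a code whose distinct confusable pairs encode the solutions as ratios of probabilities.

**Example 2 (Failure Only at Irrational Distributions)** Apply that construction to the system $xy=1$, $y+y=x$. The system is solvable, so the code is not $\ell^{0\text{-}1}$-consistent. However, every distribution that is confusable with a different one has two coordinates in ratio $\sqrt2$. By Lemma 1(a), the coupling decoder is calibrated at every rational distribution, for every loss. This code is also separating and has more than $n$ columns, so the conditions in Lemma 1(d) are not sufficient.

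## 4. Consistency of Random Ternary Code Matrices

Let $\theta=\theta_n\in(0,1]$ be arbitrary. Consider an infinite sequence of columns with independent entries, each equal to $+1$, $-1$ or $0$ with probabilities $\theta/2$, $\theta/2$ and $1-\theta$. Let $\mathbf M_d$ consist of the first $d$ columns. The dense and sparse codes of Allwein et al. (2000) are drawn with $\theta=1$ and $\theta=1/2$. We write "w.h.p." for "with probability tending to 1 as $n\to\infty$".

### 4.1. The Consistency Threshold

**Theorem 5** *Fix $\epsilon>0$. W.h.p., for all $d\ge(1+\epsilon)n$ simultaneously, the following are equivalent:*

*(i) $\mathbf M_d$ is separating;*

*(ii) $\mathbf M_d$ is $\ell^{0\text{-}1}$-consistent;*

*(iii) $\mathbf M_d$ is consistent for every loss.*

**Corollary 6** *Let $d^*$ be the least $d$ for which $\mathbf M_d$ satisfies (ii), or the least $d$ for which it satisfies (iii). In either case,*
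$$\frac{d^*}{\max\{n,\ 4\theta^{-2}\ln n\}}\longrightarrow1\quad\text{in probability}.$$
*If $d\ge(1+\epsilon)n$ and $d\theta^2-4\ln n\to c\in\mathbb R$, then each of (ii) and (iii) has probability tending to $\exp(-\frac12e^{-c/2})$.*

For example, with $\theta=2\sqrt{(\ln n)/n}$, a total of $(1+o(1))n$ random binary problems suffices, although each involves only about $2\sqrt{n\ln n}$ classes.

A count of parameters would suggest $2n$ columns, since a confusable pair spans a plane in $\mathbb R^n$ and each column imposes one equation. The proof saves this factor of two by using nonnegativity. Most of the ratios $\eta_j$ turn out to be nearly determined by a small fraction of the class probabilities.

The next lemma describes when pairs and small sets are separated. It is proved, together with Corollary 6, in Appendix D.

**Lemma 7** *Fix $\epsilon>0$.*

*(a) If $d\theta^2\ge(4+\epsilon)\ln n$, then w.h.p. $\mathbf M_d$ is separating.*

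*(b) If $d\ge n-1$ and $d\theta^2\le(4-\epsilon)\ln n$, then w.h.p. it is not separating.*

*(c) If $d\ge n-1$ and $d\theta^2-4\ln n\to c$, then it is separating with probability tending to $\exp(-\frac12e^{-c/2})$.*

*(d) If $d\theta^2\ge3.8\ln n$, then w.h.p. the following holds. For every $L\subseteq[n]$ with $2\le|L|\le1/(10\theta)$ and every $z\notin L$, some column involves exactly one class of $L$ and separates that class from $z$.*

Let $(A,B)$ denote a fresh random column. We need an instance of positive quadrant dependence (Lehmann, 1966).

**Lemma 8** *For all $\mathbf v\in\mathbb R^n$ and $t\in\mathbb R$,*
$$\mathbf P\big(v(A)>t,\ v(B)<-t\big)\ge\mathbf P\big(v(A)>t\big)\,\mathbf P\big(v(A)<-t\big).$$

**Proof** One class at a time, replace $\mathbf 1(y\in A)$ and $\mathbf 1(y\in B)$ by independent variables with the same marginals. Given all other classes, $\mathbf 1(v(A)>t)$ is an affine function of the first variable, and $\mathbf 1(v(B)<-t)$ is an affine function of the second. Their slopes have nonpositive product. The original covariance is $-\theta^2/4$, so the replacement cannot increase the joint probability. After all replacements, $A$ and $B$ are independent and identically distributed. ■

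We also use four standard facts, in which $C$ is an absolute constant.

- **(T1) Uniform convergence** (Devroye et al., 1996, Chapters 12–13). Suppose a family of events cuts at most $S$ subsets from any $d$ points. Then all its empirical frequencies on $d$ i.i.d. points are within $\gamma$ of their probabilities, except with probability $8Se^{-d\gamma^2/32}$. For halfspaces in $\mathbb R^K$ and $d>K$, one has $S\le(ed/(K+1))^{K+1}$.
- **(T2) Spectral norm** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Let an $n\times d$ matrix have independent centered entries, bounded by 1 and of variance at most $\theta$. Its norm exceeds $C\sqrt{\theta(n+d)}+t$ with probability at most $(n+d)e^{-t^2/C}$.
- **(T3) Anti-concentration** (the Kolmogorov–Rogozin inequality; Rogozin, 1961). Let $X$ be a sum of independent variables. Suppose $r$ of them each take two values at distance at least $b>0$, both with probability at least $\theta/2$. Then $\sup_c\mathbf P(|X-c|\le T)\le CT/(b\sqrt{\theta r})$ for all $T\ge b$.
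- **(T4) Sign patterns** (the face count for hyperplane arrangements; Edelsbrunner, 1987). A collection of $W\ge N$ affine functions on $\mathbb R^N$ has at most $(2eW/N)^N$ sign patterns in $\{-,0,+\}^W$.

### 4.2. Proof of Theorem 5

By Lemma 1, (iii) implies (ii), and (ii) implies (i). Assume $\epsilon\le1$, and from now on set
$$d=\big\lceil\max\{(1+\epsilon)n,\ 3.8\,\theta^{-2}\ln n\}\big\rceil.$$
If the second term is the larger, Lemma 7(b) shows that w.h.p. all three statements fail at every length up to $d$. By Lemma 1(c), it therefore suffices to prove the following claim.

> W.h.p., no separating code that contains the columns of $\mathbf M_d$ has two distinct confusable distributions.

Throughout, $n$ is large in terms of $\epsilon$. Put $\delta=\epsilon/200$, $\gamma=\delta^2/3$ and $\sigma=\sqrt{\theta n}$. Let $\widehat{\mathbf P}$ be the empirical distribution of the columns of $\mathbf M_d$. For $\mathbf x\in\mathbb R^n$, write $x^\circ(S)=x(S)-\frac\theta2x([n])$.

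**Events that hold w.h.p.** Let $\mathcal F_K$ be the family of events $\{h(A)>s,\ h(B)<s'\}$, where $\mathbf h$ has at most $K$ nonzero coordinates and $s,s'\in[-\infty,\infty]$. It cuts at most $\binom nK(ed/(K+1))^{2K+2}$ subsets from $d$ columns. Choose $C_0=C_0(\epsilon)$ large, and then $\kappa=\kappa(\epsilon)\le\epsilon/8$ small, so that this count is at most $e^{d\gamma^2/64}$ in both of the following cases.

- *Long case:* $d\ge C_0n$, where we take $K=n$.
- *Short case:* $d<C_0n$, where we take $K=\lfloor\kappa n\rfloor$.

By (T1), w.h.p.
$$|\widehat{\mathbf P}(E)-\mathbf P(E)|\le\gamma\qquad\forall E\in\mathcal F_K.\tag{3}$$

In the short case, $d\theta^2\ge3.8\ln n$ gives $\theta\ge n^{-1/2}$. Apply (T2), with $t=\sigma$, to the centered incidence matrices of the $A_j$ and of the $B_j$. W.h.p.,
$$\sum_j\big(x^\circ(A_j)^2+x^\circ(B_j)^2\big)\le O(\theta n)\,\|\mathbf x\|_2^2\qquad\forall\mathbf x.$$
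So there is a constant $R=R(\epsilon)\ge\gamma^{-1/2}$ such that, for every $\mathbf x$, the bound
$$|x^\circ(A)|,\ |x^\circ(B)|\le R\sqrt\theta\,\|\mathbf x\|_2\le R\sigma\|\mathbf x\|_\infty\tag{4}$$
fails with $\widehat{\mathbf P}$-probability at most $\gamma$. The same holds under $\mathbf P$ by Chebyshev's inequality. In the long case we take $R=1$ and use (4) only for $\mathbf x=\mathbf0$.

Assume these events and that of Lemma 7(d). Suppose $\mathbf p\ne\mathbf q$ are confusable for a separating code containing $\mathbf M_d$. Let $\Pi$ be the plane they span, and let $\mathbf m=\mathbf p+\mathbf q$. For each column $j$ of that code there is $\eta_j\in[0,1]$ with
$$(1-\eta_j)v(A_j)=\eta_jv(B_j)\qquad\forall\mathbf v\in\Pi.\tag{5}$$
In particular, $v(A_j)>0>v(B_j)$ never occurs for $\mathbf v\in\Pi$.

**Step 1: The plane contains no very sparse vector.** Take a nonzero $\mathbf v\in\Pi$ whose support $L$ is smallest. Since $\dim\Pi=2$, the set $L$ is a proper subset of the support of $\mathbf m$. Pick $z\notin L$ with $m_z>0$.

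Suppose $|L|\le1/(10\theta)$. Then some column involves exactly one class of $L$ and separates it from $z$. This follows from separation if $|L|=1$, and from Lemma 7(d) otherwise. After exchanging its two sides if necessary, this column has $v(A_j)\ne0$, $v(B_j)=0$ and $m(B_j)>0$. Equation (5) for $\mathbf v$ forces $\eta_j=1$, which contradicts (5) for $\mathbf m$.

Thus every nonzero $\mathbf v\in\Pi$ has a set $L'$ of $\lceil1/(20\theta)\rceil$ nonzero coordinates of the same sign. The events $A\cap L'=\emptyset$ and $A\cap L'\ne\emptyset$ have probabilities at least $19/40$ and $1-e^{-1/40}$, respectively. Given $A\setminus L'$, one of these events forces $v(A)\ne0$. Hence
$$\mathbf P(v(A)\ne0)>1/50\qquad\forall\mathbf v\in\Pi\setminus\{\mathbf0\}.\tag{6}$$

**Step 2: The plane contains a spread-out vector with small column sums.** For $\mathbf v\in\Pi$, let $a(\mathbf v)$ be the $(K+1)$-th largest of the $|v_y|$, with $a(\mathbf v)=0$ if $K=n$. Put $t=t(\mathbf v)=R\sigma a(\mathbf v)$.

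Write $\mathbf v=\mathbf h+\mathbf x$, where $\mathbf h$ keeps the $K$ coordinates of largest magnitude, and let $\mu=\frac\theta2x([n])$. Then $v(S)=h(S)+\mu+x^\circ(S)$ and $\|\mathbf x\|_\infty\le a(\mathbf v)$. Applying (4), (3) and (4) in turn gives
$$\begin{aligned}\mathbf P\big(v(A)>2t,\ v(B)<-2t\big)&\le\gamma+\mathbf P\big(h(A)+\mu>t,\ h(B)+\mu<-t\big)\\&\le2\gamma+\widehat{\mathbf P}\big(h(A)+\mu>t,\ h(B)+\mu<-t\big)\\&\le3\gamma+\widehat{\mathbf P}\big(v(A)>0>v(B)\big)=\delta^2.\end{aligned}$$

Let $U$ be the set of unit vectors $\mathbf v\in\Pi$ with $\mathbf P(v(A)>2t(\mathbf v))\le\delta$. The function $t$ is even, so Lemma 8 shows that $U$ and $-U$ cover the unit circle of $\Pi$. Since $t$ is continuous, the probability defining $U$ is lower semicontinuous in $\mathbf v$, and so $U$ is closed. The circle is connected, so there is some $\mathbf v\in U\cap(-U)$. This vector satisfies
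$$\mathbf P\big(|v(A)|>2t\big)\le2\delta.\tag{7}$$

Since $2\delta<1/50$, (6) forces $t>0$. This is a contradiction in the long case, which is therefore complete.

In the short case, rescale $\mathbf v$ so that $a(\mathbf v)=1$ and $t=R\sigma$. By (4), (3) for each of the two tails, (4) again, and (7),
$$\widehat{\mathbf P}(|v(A)|>4t)\le\gamma+\widehat{\mathbf P}(|h(A)+\mu|>3t)\le3\gamma+\mathbf P(|h(A)+\mu|>3t)\le4\gamma+2\delta.$$
The same holds for $B$. Thus all but $5\delta d$ columns of $\mathbf M_d$ satisfy
$$|v(A_j)|,\ |v(B_j)|\le4R\sigma.\tag{8}$$

**Step 3: Few classes determine the ratios.** Let $r=\lfloor K/3\rfloor$, so that $\theta r\to\infty$. Let $b\ge1$ be the $r$-th largest of the $|v_y|$. By (7), and (T3) with $T=\max\{2R\sigma,b\}$,
$$\frac12\le\frac{C\max\{2R\sigma/b,\,1\}}{\sqrt{\theta r}}.$$
For large $n$ the maximum must be its first term. Hence $b\le4CR\sqrt{n/r}\le R'$ for a constant $R'=R'(\epsilon)$.

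Let $Z$ index the $r$ largest coordinates of $\mathbf m$. Choose a set $H$ of size $2r$ that contains $Z$ and the indices of the $r$ largest $|v_y|$. Outside $H$, every $|v_y|$ is at most $R'$, and at least $K+1-2r\ge r$ of them are at least 1.

Let $\beta=\min_{y\in Z}m_y$. This is positive because the support of $\mathbf m$ contains that of $\mathbf v$. Let $\mathbf m'$ be $\mathbf m$ with the coordinates in $H$ set to zero, and put $\nu=\frac\theta2m'([n])$. Then $\theta\|\mathbf m'\|_2^2\le2\beta\nu$. Define
$$a_j=m(A_j\cap H)+\nu,\qquad b_j=m(B_j\cap H)+\nu.$$
Apply (4) to $\mathbf m'$ and to the indicator vector of $Z$. All but $2\gamma d$ columns then satisfy
$$|m(A_j)-a_j|\le R\sqrt{2\beta\nu},\qquad|A_j\cap Z|\ge\tfrac12\theta r-R\sqrt{\theta r}\ge\tfrac14\theta r,$$
together with the corresponding bounds for $B_j$.

On these columns, $a_j$ and $b_j$ are positive and at least $\beta\theta r/4+\nu\ge\sqrt{\beta\theta r\nu}$. They therefore approximate $m(A_j)$ and $m(B_j)$ with relative error at most $R\sqrt{2/(\theta r)}$. By (5) for $\mathbf m$,
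$$\eta_j=\frac{a_j}{a_j+b_j}+o(1),\tag{9}$$
uniformly in $\mathbf p$, $\mathbf q$ and these columns.

**Step 4: Rounding.** Let $\rho$ be the reciprocal of a large integer, to be chosen in terms of $\epsilon$ alone. From now on, let $\mathbf x$ be $\mathbf v$ with the coordinates in $H$ set to zero. Round its coordinates toward zero to multiples of $\rho$, obtaining $\widetilde{\mathbf x}$. Put
$$g_j=v(A_j\cap H)+\tfrac\theta2x([n]),\qquad g'_j=v(B_j\cap H)+\tfrac\theta2x([n]),$$
so that $v(A_j)=g_j+x^\circ(A_j)$ and $v(B_j)=g'_j+x^\circ(B_j)$.

Let $J$ be the set of columns retained in Step 3 that also satisfy (8), and satisfy (4) for both $\mathbf x$ and $\mathbf x-\widetilde{\mathbf x}$. Then
$$|J|\ge(1-5\delta-4\gamma)d\ge(1+\epsilon/2)n.$$
For $j\in J$ we have $|g_j|,|g'_j|\le R''\sigma$, where $R''=4R+RR'$.

Round $a_j/(a_j+b_j)$ down to a multiple $\widetilde\eta_j$ of $\rho$. Round $g_j$ and $g'_j$ down to multiples $\widetilde g_j$ and $\widetilde g'_j$ of $\rho\sigma$. By (8) and (9), replacing $\eta_j$ by $\widetilde\eta_j$ in (5) introduces an error of at most $2\rho\cdot8R\sigma$. The other roundings introduce at most $\rho\sigma+R\rho\sigma$. Hence
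$$\Big|(1-\widetilde\eta_j)\big(\widetilde g_j+\widetilde x^\circ(A_j)\big)-\widetilde\eta_j\big(\widetilde g'_j+\widetilde x^\circ(B_j)\big)\Big|\le18R\rho\sigma\qquad\forall j\in J.\tag{10}$$

**Step 5: No rounded solution exists.** Call $\big(H,J,\widetilde{\mathbf x},(\widetilde\eta_j,\widetilde g_j,\widetilde g'_j)_{j\in J}\big)$ a *candidate* if the following hold.

- The sizes satisfy $|H|=2r$ and $|J|\ge(1+\epsilon/2)n$.
- The vector $\widetilde{\mathbf x}\in(\rho\mathbb Z\cap[-R',R'])^n$ vanishes on $H$ and has at least $r$ coordinates of magnitude at least 1.
- The $\widetilde\eta_j$ are obtained as above from positive pairs $(a_j,b_j)$, and the $(\widetilde g_j,\widetilde g'_j)$ from pairs $(g_j,g'_j)$ bounded by $R''\sigma$. Each of these two families of pairs has the form $\big(\omega(A_j\cap H)+c,\ \omega(B_j\cap H)+c\big)_{j\in J}$ for some $(\boldsymbol\omega,c)\in\mathbb R^H\times\mathbb R$.

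Steps 1–4 produced a candidate satisfying (10). We now bound the unconditional probability that any candidate does so. Below, $C_1$ and $C_2$ depend on $\epsilon$ but not on $\rho$.

Fix $H$ and $J$, and condition only on the rows of $\mathbf M_d$ indexed by $H$. This determines the list of candidates. Each of the two rounded families is determined by the signs of $O(d/\rho)$ affine functions of $2r+1$ parameters. For the first family, these are $a_j-i\rho(a_j+b_j)$ with $0\le i\le1/\rho$. For the second, they are $g_j-i\rho\sigma$ and $g'_j-i\rho\sigma$ with $|i|\le R''/\rho+1$. Since $d=O(r)$, (T4) gives at most $(C_1/\rho)^{4r+2}$ choices for the two families together. There are at most $(C_1/\rho)^n$ choices of $\widetilde{\mathbf x}$.

For a fixed candidate, the expression inside the absolute value in (10) is a constant plus
$$\sum_{y\notin H}\widetilde x_y\big((1-\widetilde\eta_j)\mathbf 1(y\in A_j)-\widetilde\eta_j\mathbf 1(y\in B_j)\big).$$
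The summands are independent. The $y$-th takes the values $(1-\widetilde\eta_j)\widetilde x_y$ and $-\widetilde\eta_j\widetilde x_y$, which are $|\widetilde x_y|$ apart, each with probability at least $\theta/2$. Apply (T3) with $b=1$ and $T=18R\rho\sigma$, which exceeds 1 for large $n$. Column $j$ then satisfies its inequality with probability at most $C_1\rho$, and the columns are independent.

Take a union bound over candidates, and then over $H$ and $J$. Since $4r+2\le\epsilon n/4$, the total probability, for $C_1\rho\le1$, is at most
$$2^{n+d}\,(C_1/\rho)^{n+4r+2}\,(C_1\rho)^{(1+\epsilon/2)n}\le\big(C_2\,\rho^{\epsilon/4}\big)^n.$$
For small enough $\rho$ this is at most $2^{-n}$. This proves the claim and the theorem. ■

## 5. Conclusion and Future Directions

With zeros in the code matrix, consistency becomes as hard to decide as the unsolvability of a real polynomial system. Even so, it can be established for broad families of codes. A quadratic certificate handles all equidistant ternary codes, and random codes of every density become consistent at asymptotically the first length that the two elementary necessary conditions allow.

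Two questions about random codes remain open. We have not determined the second-order term of the threshold when its leading term is $n$. We also do not have a regret bound near the threshold comparable to that of Theorem 2.

## Appendix A. Proof of Lemma 1

By strict properness in each coordinate, $\mathbf u$ minimizes $L_\psi(\mathbf p,\cdot)$ iff $\mathbf p\in F(\lambda^{-1}(\mathbf u))$. The space $\mathcal V^d$ is compact, and by continuity every limit point of a minimizing sequence $\mathbf u^i$ is a minimizer. Since $G$ is jointly continuous, every minimizing sequence satisfies
$$G_{\lambda^{-1}(\mathbf u^i)}(\mathbf p)\to0,\tag{11}$$
whatever the weights.

(a) If calibration fails at $\mathbf p$, then some minimizing sequence is decoded to a fixed $t\notin\mathrm{opt}_\ell(\mathbf p)$. Pass to a subsequence along which $\boldsymbol\eta^i=\lambda^{-1}(\mathbf u^i)\to\boldsymbol\eta$ and $\widehat{\mathbf q}^i\to\mathbf q$. Since $G_{\boldsymbol\eta^i}(\widehat{\mathbf q}^i)\le G_{\boldsymbol\eta^i}(\mathbf p)$, (11) gives $G_{\boldsymbol\eta}(\mathbf q)=G_{\boldsymbol\eta}(\mathbf p)=0$. Both distributions lie in $F(\boldsymbol\eta)$, so $\mathbf q=\mathbf p$. But $t$ is optimal for every $\widehat{\mathbf q}^i$, and hence for $\mathbf q$. This is a contradiction.

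(b) If $\mathbf p,\mathbf q\in F(\boldsymbol\eta)$, then $\lambda(\boldsymbol\eta)$ minimizes both conditional risks. Its decoding cannot be optimal for both distributions.

(c) One direction follows from (a). For the other, let $\mathbf p\ne\mathbf q$ be confusable, and choose $y$ and $c$ with $p_y<c<q_y$. Apply (b) to the loss with two predictions, where $\boldsymbol\ell_1$ is the indicator of $y$ and $\boldsymbol\ell_2$ is constantly $c$.

(d) If $y$ and $z$ are not separated, then their point masses satisfy (1), and (b) applies.

If $d\le n-2$, let $\mathbf p$ be uniform and choose $\boldsymbol\eta$ with $\mathbf p\in F(\boldsymbol\eta)$. The $d+1$ equations $(1-\eta_j)v(A_j)=\eta_jv(B_j)$ and $v([n])=0$ have a nonzero solution $\mathbf v$. For small $s>0$, both $\mathbf p+s\mathbf v$ and $\mathbf p-s\mathbf v$ lie in $F(\boldsymbol\eta)$. Their sets of most probable classes are disjoint, since $\mathbf v$ is not constant. Again (b) applies. ■

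## Appendix B. Proof of Theorem 2

Fix $\mathbf p$ and $\mathbf u$, let $\boldsymbol\eta=\lambda^{-1}(\mathbf u)$, and let $\mathbf q$ be the minimizer found by the decoder. Put $\mathbf v=\mathbf p-\mathbf q$. For a column $(A,B)=(A_j,B_j)$, write
$$(p(A),p(B))=a(\sin^2\alpha,\cos^2\alpha),\qquad(q(A),q(B))=b(\sin^2\beta,\cos^2\beta),\qquad\eta_j=\sin^2\omega,$$
with $a,b\in[0,1]$ and all angles in $[0,\pi/2]$. Before weighting, this column contributes $a\sin^2(\alpha-\omega)$ to $G_{\boldsymbol\eta}(\mathbf p)$ and $b\sin^2(\beta-\omega)$ to $G_{\boldsymbol\eta}(\mathbf q)$.

By the arithmetic–geometric mean inequality,
$$\begin{aligned}-v(A)v(B)&=p(A)q(B)+q(A)p(B)-p(A)p(B)-q(A)q(B)\\&\le\Big(\sqrt{p(A)q(B)}-\sqrt{q(A)p(B)}\Big)^2\\&=ab\sin^2(\alpha-\beta)\\&\le2a\sin^2(\alpha-\omega)+2b\sin^2(\beta-\omega).\end{aligned}$$
Summing with weights gives $Q(\mathbf v)\le2G_{\boldsymbol\eta}(\mathbf p)+2G_{\boldsymbol\eta}(\mathbf q)\le4G_{\boldsymbol\eta}(\mathbf p)$.

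Let $t=\mathrm{decode}(\mathbf u)$ and $t'\in\mathrm{opt}_\ell(\mathbf p)$. Since $t$ is optimal for $\mathbf q$, condition (2) yields
$$\mathbf p^\top(\boldsymbol\ell_t-\boldsymbol\ell_{t'})\le\mathbf v^\top(\boldsymbol\ell_t-\boldsymbol\ell_{t'})\le2\sqrt{\Lambda\,G_{\boldsymbol\eta}(\mathbf p)}.\tag{12}$$
There are finitely many predictions, so (11) and (12) imply calibration.

For the logistic loss, the column contributes $a\,\mathrm{KL}(\sin^2\alpha\,\|\sin^2\omega)$ to the conditional surrogate regret, where KL is the divergence between Bernoulli distributions. Jensen's inequality gives
$$\mathrm{KL}(\sin^2\alpha\,\|\sin^2\omega)\ge-2\ln\cos(\alpha-\omega)\ge\sin^2(\alpha-\omega).$$
Since $w_j\le1$, the conditional surrogate regret is at least $G_{\boldsymbol\eta}(\mathbf p)$. Average (12) over instances and use concavity of the square root. ■

## Appendix C. Proof of Theorem 4

The first problem is in $\forall\mathbb R$ by Lemma 1(c) and (1). For hardness we use the problem ETR-INV. It asks whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$, and it is $\exists\mathbb R$-complete (Abrahamsen et al., 2018, Theorem 7).

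**Moving the system to a simplex.** Let $I$ contain two indices $o,o'$, and four indices $x,x',x^-,x^+$ for each variable $x$. On $\boldsymbol\alpha\in\Delta_I$, impose $\alpha_o=\alpha_{o'}$ and, for each variable,
$$\alpha_x=\alpha_{x'},\qquad\alpha_x+\alpha_{x'}=\alpha_o+\alpha_{x^-},\qquad\alpha_x+\alpha_{x^+}=\alpha_o+\alpha_{o'}.$$
Translate the three types of equation into
$$\alpha_x=\alpha_o,\qquad\alpha_x+\alpha_{y'}=\alpha_z,\qquad\alpha_x\alpha_y=\alpha_o^2.$$

If $\alpha_o=0$ then every coordinate vanishes, so any solution has $\alpha_o>0$. The ratios $\alpha_x/\alpha_o$ then lie in $[1/2,2]$ and solve the original system. Conversely, each solution of the original system gives such an $\boldsymbol\alpha$ after normalization. Every linear equation above has the form $\alpha(S)=\alpha(S')$ with $S,S'\subseteq I$.

**The code.** The classes are $I\times\{1,2\}$. First include all one-against-one columns within each of the two copies of $I$. For these columns, (1) says that the restrictions of $\mathbf p$ and $\mathbf q$ to each copy are linearly dependent. Equivalently,
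$$\mathbf p=(s\boldsymbol\alpha,(1-s)\boldsymbol\beta),\qquad\mathbf q=(s'\boldsymbol\alpha,(1-s')\boldsymbol\beta)$$
for some $\boldsymbol\alpha,\boldsymbol\beta\in\Delta_I$ and $s,s'\in[0,1]$. Here $\mathbf p\ne\mathbf q$ iff $s\ne s'$.

For any further column, let $A^i,B^i\subseteq I$ be its two sides within copy $i$. Expanding gives
$$p(A)q(B)-p(B)q(A)=(s-s')\big(\alpha(A^1)\beta(B^2)-\alpha(B^1)\beta(A^2)\big).$$
We use two kinds of column.

- The column with $A^1=S$, $A^2=S'$ and $B$ the complement of $A$ imposes $\alpha(S)=\beta(S')$. Include it with $S=S'=\{i\}$ for each $i\in I$, which forces $\boldsymbol\alpha=\boldsymbol\beta$. Include it also for each linear equation.
- The column with $A=\{(x,1),(o,2)\}$ and $B=\{(o,1),(y,2)\}$ imposes $\alpha_x\beta_y=\alpha_o\beta_o$. Include it for each product equation.

The code can be built in polynomial time. Its distinct confusable pairs are exactly those above with $s\ne s'$ and with $\boldsymbol\alpha=\boldsymbol\beta$ a solution.

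If the system has no solution, the code is consistent for every loss by Lemma 1(c). If it has a solution, then $(\boldsymbol\alpha,\mathbf0)$ and $(\mathbf0,\boldsymbol\alpha)$ are confusable and have disjoint supports. By Lemma 1(b), the code is then not $\ell^{0\text{-}1}$-consistent. This proves both hardness claims. ■

## Appendix D. Proofs of Lemma 7 and Corollary 6

**Proof of Lemma 7** A column separates a given pair with probability $\theta^2/2$. Let $N$ be the number of unseparated pairs, and let $\zeta=\binom n2e^{-d\theta^2/2}$. Then $\mathbf EN\le\zeta$, which proves (a).

In (b) and (c), we have $\theta=O(\sqrt{(\ln n)/n})$ and so $d\theta^3\to0$. Separating two distinct pairs requires at least three specified entries to be nonzero, which has probability at most $\theta^3$. By the Bonferroni inequalities, for fixed $i$, any $i$ distinct pairs are all unseparated with probability
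$$\big(1-i\theta^2/2+O(\theta^3)\big)^d=(1+o(1))e^{-id\theta^2/2}.$$
The $i$-th factorial moment of $N$ is therefore $(1+o(1))\zeta^i$. In (b), $\zeta\to\infty$, and Chebyshev's inequality gives $N>0$ w.h.p. In (c), $\zeta\to\frac12e^{-c/2}$, so $N$ converges in distribution to a Poisson variable with that mean.

For (d), let $l=|L|\le1/(10\theta)$. A column has the required property with probability $l\frac{\theta^2}2(1-\theta)^{l-1}\ge0.45\,l\theta^2$. By a union bound, the probability of failure is at most
$$\sum_{l\ge2}n^{l+1}e^{-0.45\,ld\theta^2}\le\sum_{l\ge2}n^{1-0.71\,l}\to0.\qquad■$$

**Proof of Corollary 6** Let $\bar d=\max\{n,4\theta^{-2}\ln n\}$, and fix $\epsilon\in(0,1)$. At length $\lceil(1+\epsilon)\bar d\rceil$, Lemma 7(a) and Theorem 5 give (iii) w.h.p.

Now let $d_1=\lfloor(1-\epsilon)\bar d\rfloor$. For large $n$, either $d_1<n-1$, or $\bar d=4\theta^{-2}\ln n$ and Lemma 7(b) applies to $\mathbf M_{d_1}$. In both cases, Lemma 1(d) shows that w.h.p. (ii) fails at every length up to $d_1$. This proves the first assertion. The second follows from Theorem 5 and Lemma 7(c). ■
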